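\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{center}
{\large\bf STRETCHED EXPONENTIAL RELAXATION TIMES FOR THE SINGLE PENALTY RELEVANCE VECTOR MACHINE WITH A FIXED UNIVARIATE GAUSSIAN KERNEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The single penalty relevance vector machine (SPRVM) is fitted by a Gibbs sampler whose geometric ergodicity was established by Dixit and Roy. We show how far this guarantee can be made quantitative in a basic regression problem. There is one equally spaced covariate, the errors are normal, and the regression function $h$ has bounded variation. The kernel is Gaussian, and its width, the precision parameter and the prior stay fixed as the sample size $n$ grows. If the $L^2$ distance from $h$ to the polynomials of degree $j$ is of order $j^{-s}$, then with high probability the logarithm of the relaxation time is at least of order $(n/\log n)^{1/(2s+2)}\log n$. For the sign function and even $n$ we prove a matching upper bound, so the exact order is $n^{1/3}(\log n)^{2/3}$. Further, the relaxation time is $\exp(n^{o(1)})$ if and only if $h$ agrees almost everywhere with an infinitely differentiable function. The slowness affects prediction. Under the same $j^{-s}$ condition and from any fixed starting value, the Monte Carlo error of the fitted values remains polynomially larger than the statistical error of the posterior mean for a stretched exponential number of iterations. It is also polynomially larger than the batch means standard error computed from $n$ or more batches.
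\end{abstract}

\section{Introduction}

Suppose that responses $y_i=h(x_i)+\epsilon_i$ are observed at covariate values $x_1,\dots,x_n$, and that the unknown function $h$ is to be estimated for the purpose of prediction. The relevance vector machine (RVM) of \cite{tip} writes $h$ as an intercept plus a linear combination of $n$ kernel functions, and attaches a separate penalty parameter to every coefficient. \cite{dix} replaced these by one common penalty and called the resulting model the single penalty relevance vector machine (SPRVM). Using a drift argument related to that of \cite{rom}, they gave conditions under which its two block Gibbs sampler is geometrically ergodic. Given a finite second moment, this yields a central limit theorem and Monte Carlo standard errors for predictions, which they present as a main advantage of SPRVM over RVM.

Geometric ergodicity says that the convergence rate $\rho_n$ is less than one for each dataset. The natural improvement would be a bound on the relaxation time $1/(1-\rho_n)$ that is polynomial in $n$, at least for typical data. The need for such bounds has been stressed by \cite{raj}, among others. The closest earlier analysis that we know of is due to \cite{aga}. They studied the same kind of sampler in linear inverse problems, including severely ill posed ones, as the number of coefficients grows with the noise level held fixed. Their calculation of the drift and diffusion of the penalty chain points to a relaxation time proportional to the number of coefficients. For SPRVM this would suggest a relaxation time of order $n$.

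A second source of slow convergence is multimodality. \cite{liuh} showed that conflict between prior and likelihood can make the posterior of the one way random effects model bimodal, and \cite{hen} examine multiple maxima in other mixed linear models. These works concern particular datasets and priors, and do not give convergence rates for a sampler as data accumulate. Separately, \cite{kar} argue against the Gaussian kernel in Gaussian process regression, in part because it gives overconfident uncertainty statements.

In this article we prove that the polynomial improvement is impossible. With one equally spaced covariate and a Gaussian kernel of fixed width, noisy observations of a function as simple as $|x|$ make the relaxation time grow faster than $\exp(n^{1/5})$. This holds for every fixed prior covered by the theorem of \cite{dix}, including the one they recommend, and it holds even when the error variance is correctly specified. For the sign function and even $n$ we find the exact order of the logarithm of the relaxation time. Among functions of bounded variation, we identify exactly those that avoid stretched exponential growth. Finally, we show that the sampler is held at an oversmoothed fit, and that batch means standard errors do not reveal this.

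The mechanism is as follows. The eigenvalues of the Gaussian kernel matrix decay so fast that, on the logarithmic scale, their spacing near the $j^{th}$ one is of order $\log j$. As the penalty decreases, the fit improves mainly when the penalty passes an eigenvalue. In between, the determinant in the marginal likelihood lowers the log posterior by an amount of order $j\log j$. A non-smooth function requires $j$ to be a power of $n$, so the sampler has to cross very deep valleys.

Section \ref{s2} recalls SPRVM and its Gibbs sampler. The results are stated in Section \ref{s3} and applied to specific regression functions in Section \ref{s4}. Section \ref{s5} discusses their scope. Supporting lemmas and the proofs are collected in two appendices.

\section{Single Penalty Relevance Vector Machine}\label{s2}

Let $y=(y_1,\dots,y_n)^T$ and $\beta=(\beta_0,\dots,\beta_n)^T$. Write $K_0$ for the $n\times n$ Gaussian kernel matrix with entries $\exp\{-(x_i-x_l)^2/\theta^2\}$, and $K=(\mathbf 1,K_0)$ for the $n\times(n+1)$ model matrix. The model of \cite{dix} is
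\begin{subequations}\label{model}
\begin{align}
y|\beta&\sim N_n(K\beta,\xi^{-1}I),\\
\beta|\lambda&\sim N_{n+1}(0,\lambda^{-1}I),\\
\pi(\lambda)&\propto\lambda^{a-1}\exp\{-b\lambda\}.
\end{align}
\end{subequations}
They recommend $(a,b)=(-1,0)$ and select the width $\theta$ and the precision $\xi$ by cross validation. One iteration of the Gibbs sampler draws, in turn,
\begin{subequations}\label{gibbs}
\begin{align}
\beta|\lambda,y&\sim N_{n+1}\big((K^TK+\lambda\xi^{-1}I)^{-1}K^Ty,\ (\xi K^TK+\lambda I)^{-1}\big),\\
\lambda|\beta,y&\sim Gamma\Big(\frac{n+1}{2}+a,\ \frac{\beta^T\beta}{2}+b\Big).
\end{align}
\end{subequations}
Denote the resulting chain by $\{(\beta^{(t)},\lambda^{(t)})\}$ and the posterior distribution by $\Pi(\cdot|y)$. Let $\rho_n$ be the infimum of those $\rho>0$ for which some finite function $B_0$ satisfies
\begin{equation}\label{ge}
\big\|\Pr\{(\beta^{(t)},\lambda^{(t)})\in\cdot\}-\Pi(\cdot|y)\big\|_{TV}\le B_0(\beta^{(0)},\lambda^{(0)})\,\rho^t
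\end{equation}
for all $t\ge1$ and all starting values. The relaxation time is
$$T_n=1/(1-\rho_n).$$
For distinct $x_i$ the matrix $K_0$ is positive definite, so $K$ has full row rank. If either $b>0$ or $a<0=b$, then Theorem 3.2 of \cite{dix} gives $T_n<\infty$ for every $y$ once $n>2-2a$.

The vector of predictions at the design points is $K\bar\beta$, where $\bar\beta=E(\beta|y)$. It is estimated by $K\hat\beta$, where $\hat\beta$ is the average of the draws retained after burn-in. If these draws are split into $m\ge2$ batches of equal size with averages $\hat\beta_1,\dots,\hat\beta_m$, then the batch means standard error of the $i^{th}$ prediction is given by
\begin{equation}\label{se}
\widehat{SE}_i^{\,2}=\frac1{m(m-1)}\sum_{k=1}^m\big(K\hat\beta_k-K\hat\beta\big)_i^2 .
\end{equation}

\section{Convergence Rate of the Gibbs Sampler}\label{s3}

We work under the following two assumptions.
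\begin{enumerate}[label=(A\arabic*)]
\item The design is $x_i=-1+2(i-1)/(n-1)$, and $y_i=h(x_i)+\epsilon_i$. The function $h$ has bounded variation on $[-1,1]$, the errors are independent $N(0,\sigma^2)$ with $\sigma\ge0$, and neither $h$ nor $\sigma$ depends on $n$.
\item The kernel is Gaussian, the numbers $\theta>0$, $\xi>0$, $a$ and $b$ do not depend on $n$, and either $b>0$ or $a<0=b$.
\end{enumerate}
No relation between $\xi$ and $\sigma$ is required. Let $\cP_j$ be the space of real polynomials of degree less than $j$, and put $\|g\|_2^2=\frac12\int_{-1}^1g^2$. We measure the smoothness of $h$ by
$$E_j=\min_{q\in\cP_j}\|h-q\|_2 .$$
The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity. Our first result is the lower bound.

\begin{theorem}\label{t1}
Assume (A1) and (A2), and suppose that $E_j\asymp j^{-s}$ for some $s>0$. Then there is a constant $c>0$ such that, with probability tending to one,
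$$\log T_n\ \ge\ c\,\Big(\frac{n}{\log n}\Big)^{1/(2s+2)}\log n .$$
\end{theorem}
\noindent Appendix B contains the proofs of this theorem and of the three that follow.

\begin{remark}\label{r1}
\cite{dix} standardize the responses and tune $(\theta,\xi)$ on the data. Theorem \ref{t1} also holds for standardized responses, and it holds simultaneously for all $(\theta,\xi)$ in a fixed compact subset of $(0,\infty)^2$. Hence no rule for tuning within such a set avoids the bound. This is verified at the end of the proof.
\end{remark}

The next result shows that, for $s=1/2$, only the constant in Theorem \ref{t1} can be improved.

\begin{theorem}\label{t2}
Assume (A1) and (A2) with $h(x)=\sign(x)$. Then there are constants $c,C>0$ such that, with probability tending to one as $n\to\infty$ through the even integers,
$$c\,n^{1/3}(\log n)^{2/3}\ \le\ \log T_n\ \le\ C\,n^{1/3}(\log n)^{2/3}.$$
\end{theorem}

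Regular decay of $E_j$ is not needed for slow convergence. Any failure of infinite differentiability is enough, along a subsequence.

\begin{theorem}\label{t3}
Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item If $h$ agrees almost everywhere with a function in $C^\infty[-1,1]$, then for every $\gamma>0$ we have $\Pr\{T_n\le\exp(n^\gamma)\}\to1$.
\item Otherwise there are $\gamma>0$ and an increasing sequence of sample sizes along which $\Pr\{T_n\ge\exp(n^\gamma)\}\to1$.
\end{enumerate}
\end{theorem}

A large relaxation time would be harmless if it were caused by a region that the sampler never visits. The last theorem shows that this is not the situation here. Let $\bh=(h(x_1),\dots,h(x_n))^T$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{theorem}\label{t4}
Assume (A1) and (A2), suppose that $E_j\asymp j^{-s}$ for some $s>0$, and fix $\gamma$ with $1/(2s+3)<\gamma<1/(2s+2)$. Start the sampler at any $\lambda^{(0)}\ge\exp(-n^\gamma)$ and run it for at most $\exp(n^\gamma)$ iterations, including any burn-in. Then there are constants $c,C>0$ such that, with probability tending to one over the data and the run,
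\begin{align}
n^{-1}\|K\hat\beta-K\bar\beta\|^2&\ \ge\ c\,n^{-2s\gamma},\label{mc}\\
n^{-1}\|K\bar\beta-\bh\|^2&\ \le\ C\,(\log n/n)^{s/(s+1)},\label{stat}\\
n^{-1}\textstyle\sum_{i=1}^n\widehat{SE}_i^{\,2}&\ \le\ C/m .\label{rep}
\end{align}
\end{theorem}

\begin{remark}
Since $2s\gamma<s/(s+1)<1$, the Monte Carlo error \eqref{mc} exceeds the statistical error \eqref{stat} by a power of $n$. It also exceeds the reported error \eqref{rep} by a power of $n$ whenever $m\ge n$. With the common choice of $\sqrt M$ batches for $M$ retained draws, this happens as soon as $M\ge n^2$. There is no conflict with the central limit theorem of \cite{dix}, in which $M\to\infty$ with $n$ fixed.
\end{remark}

\section{Examples}\label{s4}

For $\alpha\ge0$, the Legendre polynomials $P_l$ satisfy the classical identity
$$\int_0^1x^\alpha P_l(x)\,dx=\frac{\sqrt\pi\,2^{-\alpha-1}\,\Gamma(\alpha+1)}{\Gamma\big(1+\frac{\alpha-l}2\big)\,\Gamma\big(\frac{\alpha+l+3}2\big)} .$$
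By the reflection formula, for large $l$ the absolute value of the right side is of order $l^{-\alpha-3/2}|\sin\{\pi(l-\alpha)/2\}|$. The functions $\sqrt{2l+1}\,P_l$ are orthonormal for $\|\cdot\|_2$. Hence $E_j\asymp j^{-1/2}$ for the sign function, and $E_j\asymp j^{-\alpha-1/2}$ for $|x|^\alpha$ when $\alpha>0$ is not an even integer.

Table \ref{tab} lists the resulting orders for three functions. Its last column applies to any run of polynomial length from a fixed starting value, and $\delta>0$ may be arbitrarily small. The third row shows that a cubic spline with a single knot is already rough enough.

\begin{table}[h]
\caption{Bounds from Theorems \ref{t1} and \ref{t4}, up to constant factors}\label{tab}
\centering
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$h(x)$ & $s$ & $\log T_n$ at least & Error \eqref{stat} at most & Error \eqref{mc} at least\\
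\hline
$\sign(x)$ & $1/2$ & $n^{1/3}(\log n)^{2/3}$ & $(\log n/n)^{1/3}$ & $n^{-1/4-\delta}$\\
$|x|$ & $3/2$ & $n^{1/5}(\log n)^{4/5}$ & $(\log n/n)^{3/5}$ & $n^{-1/2-\delta}$\\
$|x|^3$ & $7/2$ & $n^{1/9}(\log n)^{8/9}$ & $(\log n/n)^{7/9}$ & $n^{-7/10-\delta}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s5}

The geometric ergodicity theorem for SPRVM cannot be strengthened to a polynomial bound on the relaxation time, even for typical data from a fixed regression function. Under (A1) and (A2), the relaxation time is $\exp(n^{o(1)})$ exactly when that function is infinitely differentiable up to a null set. For the sign function and even $n$, the best possible rate in \eqref{ge} satisfies $-\log(1-\rho_n)\asymp n^{1/3}(\log n)^{2/3}$. The obstruction lies in the sampler. After one spectral decomposition of $KK^T$, the posterior mean is a one dimensional integral against the explicit density in \eqref{ell} below, and a quadrature rule does not have to cross its valleys.

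Our results are asymptotic, and the matching upper bound is proved only for the sign function. They do not cover widths that shrink with $n$, other kernels, or several covariates. In particular, they make no claim about the three high dimensional datasets analyzed by \cite{dix}. It would be useful to know how fast the width must shrink for a polynomial relaxation time to be restored.

\section{Appendix A: Some Useful Lemmas}

\noindent\textbf{Notation:} Assumptions (A1) and (A2) are in force, and all statements are for sufficiently large $n$. The number $\eta\in(0,1/4)$ is fixed but arbitrary in each lemma. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $h,\sigma,\theta,\xi,a,b$ and on fixed exponents, but not on $n$ or $j$. For a function $q$ we write $\bq=(q(x_1),\dots,q(x_n))^T$ and $\|q\|_\infty=\sup_{[-1,1]}|q|$.

We use the variable $u=-\log\lambda$. Let $A=\xi KK^T=\xi(K_0^2+\mathbf 1\mathbf 1^T)$ have orthonormal eigenvectors $o_i$ and eigenvalues $e^{-\tau_i}$, where $\tau_1\le\dots\le\tau_n$. The smoother matrix $S_u=I-(I+e^uA)^{-1}$ has eigenvalues $w_i(u)=1/(1+e^{\tau_i-u})$. For $v\in\R^n$ define
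\begin{equation}\label{Q}
Q_v(u)=\xi v^T(I-S_u)v=\min_\beta\big\{\xi\|v-K\beta\|^2+e^{-u}\|\beta\|^2\big\},
\end{equation}
and let
$$L(u)=\log\det(I+e^uA),\quad N=L'=\sum_iw_i,\quad G_v=-Q_v'=\xi\sum_iw_i(1-w_i)(o_i^Tv)^2 .$$
Thus $L$ is convex and increasing, and $Q_v$ is nonincreasing. From now on $\pi$ and $F$ denote the posterior density and distribution function of $u$. Integrating out $\beta$ gives $\pi\propto e^\ell$, where
\begin{equation}\label{ell}
\ell(u)=-au-be^{-u}-\tfrac12L(u)-\tfrac12Q_y(u),\qquad \ell'=\tfrac12(G_y-N)-a+be^{-u}.
\end{equation}

Put $\kappa=2/\theta^2$, $\omega(x)=e^{-\kappa x^2/2}$ and $\Omega=diag(\omega(x_1),\dots,\omega(x_n))$. Let $H_j$ and $\tilde H_j$ be the orthogonal projections onto $\{\bq:q\in\cP_j\}$ and $\{\Omega\bq:q\in\cP_j\}$. The corresponding residual sums of squares are $R_j(v)=\|(I-H_j)v\|^2$ and $\tilde R_j(v)=\|(I-\tilde H_j)v\|^2$. For real $j\ge\kappa$ set
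$$u_j=2j\log\frac{4j}{e\kappa},\qquad d_j=e^{-u_j/2}=\Big(\frac{e\kappa}{4j}\Big)^j .$$
The derivative of $j\mapsto u_j$ is $2\log(4j/\kappa)$. So this map is increasing and convex, and $d_{j+1}/d_j\le\kappa/(4j)$.

We use the power series description of the Gaussian reproducing kernel Hilbert space (see \cite{ste}). Let $\cF$ be the Hilbert space of real power series $g(z)=\sum_lg_lz^l$ with finite norm
$$\|g\|_\cF^2=\sum_l\frac{l!}{\kappa^l}\,g_l^2=\frac\kappa\pi\int_{\mathbb C}|g(z)|^2e^{-\kappa|z|^2}\,dz ,$$
where $dz$ is area measure. By the Cauchy--Schwarz inequality, $|g(z)|\le\|g\|_\cF\,e^{\kappa|z|^2/2}$. Define $\Phi:\cF\to\R^n$ by $\Phi g=\Omega\mathbf g$. The kernel equals $\omega(x)\omega(z)e^{\kappa xz}$, and therefore $K_0=\Phi\Phi^*$.

Bounding eigenvalues by polynomial approximation, as in the first lemma, is a classical idea (see \cite{lit}).

\begin{lemma}\label{l1}
Let $j$ be an integer with $\kappa\le j<n$.
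\begin{enumerate}[label=(\alph*)]
\item If $g$ is entire, real on the real line and $|g(z)|\le e^{\kappa|z|^2/2}$, then $\|g-q\|_\infty^2\le Cd_j$ for some $q\in\cP_j$. In particular, $\|(I-\tilde H_j)\Phi\|^2\le Cnd_j$ in operator norm.
\item If $q\in\cP_{j+1}$, then $\|q\|_\cF^2\le Cnd_j^{-1}\|q\|_\infty^2$ and $\|q\|_\infty\le Ce^{Cj^2/n}\max_i|q(x_i)|$.
\item For $\kappa+2\le i\le n$ we have $|\tau_i-u_i|\le C(\log n+i^2/n)$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof:} (a) Suppose that $|g|\le M$ inside the ellipse $\{(w+w^{-1})/2:|w|=r\}$. Bernstein's theorem \citep[Theorem 8.2]{tre} gives $q\in\cP_j$ with $\|g-q\|_\infty\le2Mr^{1-j}/(r-1)$. Take $r^2=4j/\kappa\ge4$. Inside the ellipse $|z|^2\le r^2/4+1$, so we may take $M^2=e^{j+\kappa}$. The squared error is then at most $16e^\kappa d_j$.

(b) If $z=(w+w^{-1})/2$ with $|w|\ge1$, then $|w|^2\le4|z|^2+2$. Also $|q(z)|\le|w|^j\|q\|_\infty$, by the maximum principle applied to $w^{-j}q(z)$ outside the unit disc. Hence
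$$\|q\|_\cF^2\le\|q\|_\infty^2\,\kappa\int_0^\infty(4t+2)^je^{-\kappa t}dt\le e^{\kappa/2}(4/\kappa)^j\,j!\,\|q\|_\infty^2\le Cjd_j^{-1}\|q\|_\infty^2 .$$
The second inequality in (b) is the theorem of \cite{cop} on polynomials bounded at equally spaced points. Its constants are universal.

(c) Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K_0$. Since $\tilde H_j$ has rank $j$, part (a) gives $\mu_{j+1}\le Cnd_j$. By the max-min principle and part (b),
$$\mu_{j+1}\ge\min_{0\ne q\in\cP_{j+1}}\frac{\|\Phi q\|^2}{\|q\|_\cF^2}\ge\frac{c\,d_j}{n}\,e^{-Cj^2/n}.$$
Interlacing gives $\xi\mu_i^2\le e^{-\tau_i}\le\xi\mu_{i-1}^2$. The claim follows because $u_i-u_{i-2}\le C\log n$.

\begin{lemma}\label{l2}
Uniformly over real $j\ge n^\eta$ and $|u-u_j|\le3\log n$, both $\#\{i:\tau_i\le u\}$ and $N(u)$ equal $(1+o(1))\min(j,n)$. Further, for every $y$ and $n^\eta\le j\le n$,
\begin{align}
\ell(u)-\ell(v)&\ge\tfrac12\{Q_y(v)-Q_y(u)\}-j(u-v)\ge-j(u-v)&&\text{if }v\le u\le u_j+1,\label{slope}\\
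F(u)&\le\pi(u)\exp(2j^2\log j)&&\text{if }u\le u_j.\label{left}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} Fix a small $\delta>0$ and first let $j\le n$. Let $i\le n$ be an integer nearest to $(1-\delta)j$ or to $(1+\delta)j$. Then $|\tau_i-u_i|\le Cj$ by Lemma \ref{l1}(c), whereas $|u_i-u_j|\ge\delta j\log j$. Since the $\tau_i$ are ordered and $\delta$ is arbitrary, the number of them below $u_j\pm6\log n$ is $(1+o(1))j$ for either sign. For $j>n$, monotonicity shows that this number is $(1+o(1))n$. If $|\tau_i-u|\ge3\log n$, then $w_i(u)$ is within $n^{-3}$ of the indicator of $\tau_i\le u$. This proves the first assertion, and \eqref{slope} follows by integrating $\ell'$ in \eqref{ell}.

Next, $L(-3\log n)\le n^{-3}tr(A)\le1$, so $L(u_j)\le1+(u_j+3\log n)N(u_j)\le3j^2\log j$. Let $\pi_0(u)=\exp(-au-be^{-u})$. For $v\le u$ we have $\pi(v)/\pi(u)\le e^{L(u)/2}\pi_0(v)/\pi_0(u)$. By (A2), $\pi_0$ is log-concave and integrable at $-\infty$. Hence $\int_{-\infty}^u\pi_0(v)dv/\pi_0(u)$ is nondecreasing in $u$, and at $u_j$ it is at most $e^{Cu_j}$. This gives \eqref{left}.

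\begin{lemma}\label{l3}
Let $j$ be an integer with $n^\eta\le j\le2\sqrt{n\log n}$, and let $\|v\|^2=O(n)$.
\begin{enumerate}[label=(\alph*)]
\item For every $\beta$ we have $\|(I-H_{3j})K\beta\|\le e^{-j}d_j\|\beta\|$.
\item We have $Q_v(u_j)\ge\xi R_{3j}(v)-1$ and $Q_v(u_{2j})\le\xi R_j(v)+1$.
\item There is a constant integer $r$ such that, if $v_{n+1-i}=-v_i$ for all $i$, then
$$\xi\tilde R_{j+r}(v)-1\le Q_v(u_j)\le\xi\tilde R_{j-r}(v)+1 .$$
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof:} (a) The first column of $K$ is constant. Every other column lists the values of a function $\exp\{-\kappa(z-x_l)^2/2\}$, to which Lemma \ref{l1}(a) applies. Thus $\|(I-H_{3j})K\|\le Cnd_{3j}^{1/2}$. Finally, $d_{3j}^{1/2}/d_j=\exp\{-\frac12j\log j+O(j)\}$.

(b) The minimizer in \eqref{Q} at $u=u_j$ satisfies $d_j^2\|\beta\|^2\le\xi\|v\|^2\le Cn$. By (a), $\|v-K\beta\|\ge R_{3j}(v)^{1/2}-Ce^{-j}\sqrt n$, which gives the first inequality.

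For the second, note that $v\mapsto Q_v(u)^{1/2}$ is a norm bounded by $\sqrt\xi\|v\|$. Since $A\ge\xi K_0^2$, every $g\in\cF$ satisfies
$$Q_{\Phi g}(u)\le\xi\|g\|_\cF^2\max_i\frac{\mu_i}{1+\xi e^u\mu_i^2}\le\sqrt\xi\,e^{-u/2}\|g\|_\cF^2 .$$
Therefore, for $k\ge\kappa$,
\begin{equation}\label{tri}
Q_v(u_k)^{1/2}\le\sqrt\xi\,\|v-\Phi g\|+Cd_k^{1/2}\|g\|_\cF .
\end{equation}
Let $q\in\cP_j$ satisfy $\bq=H_jv$. Then $\|q\|_\infty\le n^C$ by Lemma \ref{l1}(b). Put $l=\lfloor j/2\rfloor$. Lemma \ref{l1}(a), applied to $1/\omega$, gives $f\in\cP_l$ with $\|1-\omega f\|_\infty\le e^{-j}$. For $g=qf$ we get $\|\Phi g-\bq\|\le e^{-j}\|v\|$ and $\|g\|_\cF^2\le n^C/d_{j+l}$. As $d_{2j}/d_{j+l}\le e^{-j}$, the claim follows from \eqref{tri} with $k=2j$.

(c) Write $\tilde H_{j-r}v=\Phi q$ with $q\in\cP_{j-r}$. Lemma \ref{l1}(b) gives $\|q\|_\cF^2\le n^C/d_{j-r}$, with $C$ not depending on $r$. Since $d_j/d_{j-r}\le(\kappa n^{-\eta})^r$, the upper bound follows from \eqref{tri} for a large constant $r$.

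For the lower bound, the objective in \eqref{Q} is unchanged when $(\beta_0,\beta_1,\dots,\beta_n)$ is replaced by $-(\beta_0,\beta_n,\dots,\beta_1)$. Its unique minimizer therefore has $\beta_0=0$. Let $\beta_*=(\beta_1,\dots,\beta_n)^T$ and $g=\Phi^*\beta_*$. Then $\Phi g=K\beta=S_{u_j}v$, and
$$\|g\|_\cF^2=\beta_*^TK_0\beta_*\le\|\beta\|\,\|v\|\le Cn/d_j .$$
By Lemma \ref{l1}(a), $\|(I-\tilde H_{j+r})K\beta\|^2\le Cn^2d_{j+r}/d_j\le n^{-2}$ for large $r$. Thus $\|v-K\beta\|\ge\tilde R_{j+r}(v)^{1/2}-1/n$, as required.

\bigskip
We now specify the typical datasets. Let $\cE_n$ be the event on which
\begin{align}
\|H_j\epsilon\|^2&\le C(j+\log n),& |\epsilon^T(I-H_j)\bh|^2&\le CR_j(\bh)\log n,\label{ev1}\\
\sum_{i\in B}(o_i^T\epsilon)^2&\le C(|B|+\log n),& |\epsilon^T(I-S_{u_k})\bh|^2&\le CQ_\bh(u_k)\log n\label{ev2}
\end{align}
for all integers $1\le j\le n$ and $\kappa\le k\le n$, and all sets $B$ of consecutive indices. These are $O(n^2)$ tail bounds for normal and chi-square variables, so $\Pr(\cE_n)\to1$ when $C$ is large. On $\cE_n$ we have $\|\epsilon\|^2+\|y\|^2\le Cn$. \emph{All remaining statements about the posterior and the sampler are made on $\cE_n$.}

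\begin{lemma}\label{l4}
\begin{enumerate}[label=(\alph*)]
\item For $1\le j\le c\sqrt n$ we have $R_j(\bh)=nE_j^2+O(j^2)$.
\item If also $j\ge\log n$ and $nE_j^2=O(j^3)$, then $R_j(y)=\|\epsilon\|^2+nE_j^2+O(j^2)$.
\item For $u\ge u_{n^\eta}$ we have $\epsilon^TS_u\epsilon\le CN(u)$ and $\ell'(u)\le G_\bh(u)-N(u)/3$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof:} (a) Let $V(g)$ be the total variation of $g$ on $[-1,1]$. The point $x_i$ lies in the $i^{th}$ of $n$ equal closed subintervals, so $\big|\|\mathbf g\|^2-n\|g\|_2^2\big|\le V(g^2)$. For $q\in\cP_j$, the $L^2$ Markov inequality of \cite{hil} states that $\|q'\|_2\le Cj^2\|q\|_2$. Hence
$$V(q^2)\le Cj^2\|q\|_2^2\qquad\text{and}\qquad\|q\|_\infty+V(q)\le Cj^2\|q\|_2 .$$
For $j\le c\sqrt n$ the first bound gives $n\|q\|_2^2\le2\|\bq\|^2$. So the polynomials attaining $R_j(\bh)$ and $E_j$ both have $\|q\|_2\le C$. For either one, $V((h-q)^2)\le V(h^2)+2V(hq)+V(q^2)\le Cj^2$, which proves (a).

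(b) Use $R_j(y)=R_j(\bh)+2\epsilon^T(I-H_j)\bh+\|\epsilon\|^2-\|H_j\epsilon\|^2$, together with (a) and \eqref{ev1}.

(c) By Lemma \ref{l2}, the indices with $\tau_i\le u+3\log n$ form a consecutive set of size $O(N(u))$. Those with $|\tau_i-u|<3\log n$ form a consecutive set of size $o(N(u))$. Outside these sets we have $w_i\le n^{-3}$ and $w_i(1-w_i)\le n^{-3}$, respectively. So \eqref{ev2} gives $\epsilon^TS_u\epsilon\le CN(u)$ and $G_\epsilon(u)=o(N(u))$. Now insert $G_y\le2G_\bh+2G_\epsilon$ in \eqref{ell}.

\bigskip
The sequence $U^{(t)}=-\log\lambda^{(t)}$ is a Markov chain. Its kernel $P$ is reversible with respect to $\pi$ and positive semidefinite \citep{lwk}. The next lemma adapts standard tools to this chain. Part (c) rests on the equivalence between total variation and $L^2$ convergence (see \cite{rob}). Part (d) follows the conductance argument of \cite{lov}.

\begin{lemma}\label{l5}
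\begin{enumerate}[label=(\alph*)]
\item We have $\pi\le n$, and $P^t(u,B)\le n\pi(B)/\pi(u)$ for all $t\ge1$, $u\in\R$ and Borel sets $B$.
\item There is a constant $D_0\ge1$ such that, given $U^{(t-1)}=u$, with probability at least $1-e^{-n}$,
$$\|\beta^{(t)}\|^2\le Cne^u,\qquad\|K\beta^{(t)}\|^2\le Cn,\qquad U^{(t)}\le\max(u,0)+D_0 .$$
\item The rate $\rho_n$ is the norm of $P$ on the mean zero functions in $L^2(\pi)$. Consequently, for every $v$,
$$\frac1{T_n}\le\frac{2\int_{-\infty}^vP(u,(v,\infty))\,\pi(u)\,du}{\min\{F(v),1-F(v)\}} .$$
\item If $\min(F,1-F)\le\Lambda\pi$ everywhere for some $\Lambda\ge1$, then $T_n\le Cn\Lambda^2$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof:} By \eqref{gibbs}, $\exp(U^{(t)})=(\|\beta^{(t)}\|^2+2b)/Y$, where $Y\sim\chi^2_{n+1+2a}$ is independent of $\beta^{(t)}$. Given $U^{(t-1)}=u$, the vector $e^{-u/2}\beta^{(t)}$ is normal with covariance at most $I$, and its mean has squared norm $G_y(u)\le Cn$. Also $K\beta^{(t)}\sim N_n(S_uy,\xi^{-1}S_u)$.

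(a) The density of $\log Y$ is at most $C\sqrt n$. So the transition density $p(u,v)$, and hence $\pi$, is at most $n$. Reversibility gives $p(u,v)=p(v,u)\pi(v)/\pi(u)\le n\pi(v)/\pi(u)$, and invariance of $\pi$ extends this bound to all $t$.

(b) For large $C$, Chernoff bounds make each of $\Pr(\chi^2_{n+1}>Cn)$ and $\Pr(Y<n/C)$ smaller than $e^{-2n}$. The claim follows from the representations above.

(c) Call this norm $\rho_*$. Suppose that \eqref{ge} holds with some $\rho$. Then $B_1(u)=\sup_t\rho^{-t}\|P^t(u,\cdot)-\pi\|_{TV}$ is finite. Let $g$ be bounded and supported on a set where $B_1$ is bounded, and let $\bar g=g-\int g\pi$. Then $\langle\bar g,P^t\bar g\rangle=\langle g,P^t\bar g\rangle=O(\rho^t)$. Since $P$ is positive semidefinite, the spectral measure of $\bar g$ is supported on $[0,\rho]$. Such $\bar g$ are dense among the mean zero functions, so $\rho_*\le\rho$.

Conversely, (a) gives $\|P^t(u,\cdot)-\pi\|_{TV}\le n\rho_*^{t-1}/\pi(u)$. The law of $(\beta^{(t+1)},\lambda^{(t+1)})$ is obtained from that of $U^{(t)}$ by a fixed kernel that maps $\pi$ to $\Pi(\cdot|y)$. So $\rho_n\le\rho_*$. The displayed bound is the variational bound on $1-\rho_*$ for the indicator of $(-\infty,v]$.

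(d) Let $Z=e^{-u}\|\beta\|^2$. The conditional density of $\beta$ given $u$ has score $(Z-EZ)/2$ with respect to $u$, and $Var(Z)\le2(n+1)+4G_y(u)\le Cn$. Hence there is $\delta=c/\sqrt n$ such that $|P(u,B)-P(v,B)|\le1/2$ for all $B$ whenever $|u-v|\le\delta$.

Given $B$ with $\pi(B)\le1/2$, put
$$W_1=\{u\in B:P(u,B^c)<1/4\},\qquad W_2=\{u\notin B:P(u,B)<1/4\},$$
and let $W_3$ be the rest of the line. The sets $W_1$ and $W_2$ are at distance at least $\delta$. So there is a $(1/\delta)$-Lipschitz function $g$ equal to $0$ on $W_1$ and to $1$ on $W_2$, and $g'=0$ almost everywhere on these two sets. With $u^*$ the median of $\pi$,
$$\pi(B)-\pi(W_3)\le\min_{k=1,2}\pi(W_k)\le\int|g-g(u^*)|\,\pi\le\int|g'|\min(F,1-F)\le\frac\Lambda\delta\,\pi(W_3).$$
By reversibility, $\int_BP(u,B^c)\pi(u)du\ge\pi(W_3)/8\ge c\delta\pi(B)/\Lambda$. Cheeger's inequality \citep{law} says that if this flow is at least $k\pi(B)$ for all such $B$, then the spectral gap is at least $k^2/8$. This proves (d).

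\bigskip
The next two lemmas carry the main argument. The first finds a long descent of $\ell$ between eigenvalues. The second shows that $\ell$ later recovers, so that the descent leads into a valley.

\begin{lemma}\label{l6}
Fix $\delta\in(0,1/2)$. Let $j$ be even, with $n^\eta\le j\le n^{1/2-\eta}$ and $nE_{j/2}^2\le j^{3-2\delta}$. Then there are $\alpha,\alpha'\in[u_{2j},u_{3j}]$ with $\alpha'-\alpha>2D_0$ and
\begin{equation}\label{drop}
\ell(\alpha)-\ell(\alpha')\ge\delta j\log j .
\end{equation}
Moreover,
\begin{equation}\label{win}
\pi\ge e^{-Cj}\pi(\alpha)\ \text{ on }[\alpha,\alpha+D_0],\qquad\pi\le e^{Cj}\pi(\alpha')\ \text{ on }[\alpha'-D_0,\alpha'].
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} By Lemmas \ref{l3}(b) and \ref{l4}(b),
$$Q_y(u_j)-Q_y(u_{4j})\le\xi\{R_{j/2}(y)-R_{12j}(y)\}+2\le Cj^{3-2\delta}.$$
If $\tau_i\in[u_j,u_{4j}]$, then $w_i(u_{4j})-w_i(u_j)\ge1/3$. Therefore
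\begin{equation}\label{energy}
\sum_{i:\,\tau_i\in[u_j,u_{4j}]}(o_i^Ty)^2\le Cj^{3-2\delta}.
\end{equation}

The interval $[u_{2j},u_{3j}]$ has length $(2+o(1))j\log j$. Delete from it all points at distance less than $(1-\delta)\log j$ from some $\tau_i$, and call the remainder $W$. By Lemma \ref{l2}, only $(1+o(1))j$ of the $\tau_i$ cause deletions. So $W$ is a union of at most $(1+o(1))j$ intervals, and its total length is at least $(2\delta-o(1))j\log j$.

We have $w_i(1-w_i)\le e^{-|u-\tau_i|}$, so $\int_Ww_i(1-w_i)\le2j^{\delta-1}$ for every $i$. If $\tau_i\notin[u_j,u_{4j}]$, then $\tau_i$ is at distance at least $j$ from $W$, and the integral is at most $2e^{-j}$. Together with \eqref{energy}, this gives $\int_WG_y\le Cj^{2-\delta}$. On the other hand, $N\ge(2-o(1))j$ on $W$. By \eqref{ell},
$$\int_W\ell'\le-(2\delta-o(1))\,j^2\log j .$$
One of the intervals $[\alpha,\alpha']$ making up $W$ must therefore satisfy \eqref{drop}. Finally, \eqref{slope} with $3j$ in place of $j$ gives both $\alpha'-\alpha\ge(\delta/3)\log j>2D_0$ and \eqref{win}.

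\begin{lemma}\label{l7}
Fix an integer $D>9$. Let $j$ be even, with $n^\eta\le j\le n^{1/2-\eta}$, and suppose that
$$nE_{j/2}^2\le j^{5/2}\qquad\text{and}\qquad\xi n(E_{9j}^2-E_{Dj}^2)\ge20D^2j^2\log j .$$
Then $\log T_n\ge\frac15j\log j$.
\end{lemma}
\noindent\textbf{Proof:} Take $\alpha$ and $\alpha'$ from Lemma \ref{l6} with $\delta=1/4$. For $u\in[u_{2Dj},u_{2Dj}+1]$, Lemmas \ref{l3}(b) and \ref{l4}(b) give
$$Q_y(\alpha)-Q_y(u)\ge\xi\{R_{9j}(y)-R_{Dj}(y)\}-2\ge(20-o(1))D^2j^2\log j .$$
Since $2Dj(u-\alpha)\le(8+o(1))D^2j^2\log j$, it follows from \eqref{slope} that $\ell(u)\ge\ell(\alpha)$. Hence $1-F(\alpha')\ge\pi(\alpha)$. Also $F(\alpha')\ge e^{-Cj}\pi(\alpha)$ by \eqref{win}.

By Lemma \ref{l5}(b), \eqref{win} and \eqref{left},
\begin{align*}
\int_{-\infty}^{\alpha'}P(u,(\alpha',\infty))\pi(u)du&\le\pi([\alpha'-D_0,\alpha'])+e^{-n}F(\alpha')\\
&\le\pi(\alpha')\big\{D_0e^{Cj}+e^{-n+Cj^2\log j}\big\}.
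\end{align*}
The last term in braces is at most one because $j\le n^{1/2-\eta}$. Lemma \ref{l5}(c) and \eqref{drop} now give $\log T_n\ge\frac14j\log j-Cj$, which proves the lemma.

\bigskip
The upper bound in Theorem \ref{t2} needs a finer description of $Q_\bh$.

\begin{lemma}\label{l8}
Let $h=\sign$ and let $n$ be even. There is a convex decreasing function $\phi$ on $[1,n^{3/5}]$, with $\phi(j)\asymp n/j$ and $-\phi'(j)\asymp n/j^2$ almost everywhere, such that
$$Q_\bh(u_j)=\phi(j)+O(n/j^2)\qquad\text{for all real }j\in[n^{1/8},\sqrt{n\log n}+1].$$
\end{lemma}
\noindent\textbf{Proof:} Let $\bq_0,\dots,\bq_{n-1}$ be the orthonormal vectors obtained from $1,x,x^2,\dots$ by the Gram--Schmidt process. Put $X=diag(x_1,\dots,x_n)$, and define the symmetric matrix $\Delta$ by
$$(\Delta v)_i=i(n-i)(v_i-v_{i+1})+(i-1)(n-i+1)(v_i-v_{i-1}).$$
The $\bq_l$ are Hahn polynomials with both parameters zero. Their difference equation and recurrence relation \citep[Section 9.5]{koe} read
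$$\Delta\bq_l=l(l+1)\bq_l,\qquad X\bq_l=\nu_{l+1}\bq_{l+1}+\nu_l\bq_{l-1},\qquad\nu_l^2=\frac{l^2(n^2-l^2)}{(4l^2-1)(n-1)^2}.$$
Let $\zeta_l=\bq_l^T\bh$. Then $\zeta_l=0$ for even $l$, and $\zeta_1^2\asymp n$.

We claim that $(\Delta-2I)X\bh+X\Delta\bh=0$. Both terms vanish except at the two central indices, where they equal $-n^2/\{2(n-1)\}$ and $n^2/\{2(n-1)\}$, respectively. Taking the inner product with $\bq_l$, for even $l$ with $2\le l\le n-2$, gives $l(l+2)\nu_{l+1}\zeta_{l+1}=-(l^2-1)\nu_l\zeta_{l-1}$. That is,
$$\frac{\zeta_{l+1}^2}{\zeta_{l-1}^2}=\frac{(l-1)^2(2l+3)}{(l+2)^2(2l-1)}\cdot\frac{n^2-l^2}{n^2-(l+1)^2}.$$
The first factor equals $1-4/l+O(l^{-2})$ and is at most $1-c/l$. The second factor exceeds one, its product over all consecutive $l$ telescopes, and it is $1+O(l/n^2)$ for $l\le n/2$. Hence $\zeta_l^2$ decreases along the odd $l\le n^{2/3}$, and
$$\frac{cn}{l^2}\le\zeta_l^2\le\frac{Cn}{l^2}\cdot\frac{n^2}{n^2-l^2}\qquad\text{for all odd }l<n .$$
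In particular, $R_j(\bh)=\sum_{l\ge j}\zeta_l^2\asymp n/j$ for $j\le n^{2/3}$. Let $\phi$ interpolate $\xi R_j(\bh)$ linearly between odd integers. It has the stated shape. By Lemma \ref{l3}(c) and the monotonicity of $Q_\bh$, it remains to show that
\begin{equation}\label{wt}
\tilde R_j(\bh)=R_j(\bh)\{1+O(1/j)\}\qquad\text{for integers }3\le j\le n^{3/5}.
\end{equation}

Put $z=(I-H_j)\bh$, so that $\|z\|^2=R_j(\bh)$, and put $f=\Omega^{-1}\bh-\bh$. By Jackson's theorem \citep[Chapter 7]{dev}, the uniform distance to $\cP_j$ is $O(1/j)$ for a Lipschitz function, and $O(1/j^2)$ for a function with a Lipschitz derivative. Applied to $|x|$ and to $\sign(x)(e^{\kappa x^2/2}-1)$, it gives
$$\|(I-H_{j+1})X\bh\|\le C\sqrt n/j,\qquad\|(I-H_j)f\|\le C\sqrt n/j^2 .$$
Now $\bh-\Omega H_j\Omega^{-1}\bh=\Omega\{z+(I-H_j)f\}$ and $\omega\le1$. This gives the upper bound in \eqref{wt}.

For the lower bound, $\Omega^{-1}z$ is orthogonal to the range of $\tilde H_j$, so
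$$\tilde R_j(\bh)\ge(\bh^T\Omega^{-1}z)^2/\|\Omega^{-1}z\|^2 .$$
Here $\bh^T\Omega^{-1}z=\|z\|^2+f^Tz=\|z\|^2\{1+O(j^{-3/2})\}$, and $\|\Omega^{-1}z\|^2\le\|z\|^2+C\|Xz\|^2$. Finally,
$$(I-H_{j+1})Xz=(I-H_{j+1})X\bh,\qquad H_{j+1}Xz=\nu_j\zeta_j\bq_{j-1}+\nu_{j+1}\zeta_{j+1}\bq_j .$$
Thus $\|Xz\|^2\le Cn/j^2\le C\|z\|^2/j$, and \eqref{wt} follows.

\section{Appendix B: Proof of Theorems}

\noindent\textbf{Proof of Theorem \ref{t1}}\\
Since $E_j\asymp j^{-s}$, there is an integer $D>9$ such that $E_{9j}^2-E_{Dj}^2\ge cj^{-2s}$. Let $j$ be an even integer nearest to $c_0(n/\log n)^{1/(2s+2)}$. Then
$$nj^{-2s}=(1+o(1))\,c_0^{-2s-2}j^2\log n .$$
For a small constant $c_0>0$, both conditions of Lemma \ref{l7} hold. The theorem follows because $\Pr(\cE_n)\to1$.

To verify Remark \ref{r1}, note that Lemmas \ref{l6} and \ref{l7} use the data only through the bound $\|y\|^2\le Cn$ and the differences $R_j(y)-R_{j'}(y)$. These are controlled by \eqref{ev1}, which involves neither $\theta$ nor $\xi$. The other constants in those lemmas are uniform over compact sets of $(\theta,\xi)$. Standardizing makes $\|y\|^2\le n$ and divides every $R_j(y)$ by the sample variance, which converges in probability to $\sigma^2+E_1^2>0$. This only changes the constants.

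\bigskip
\noindent\textbf{Proof of Theorem \ref{t2}}\\
The lower bound is Theorem \ref{t1} with $s=1/2$. For the upper bound, put $J=(n/\log n)^{1/3}$, so that $n/J^2=J\log n$. Let $D$ be a large constant. We have
$$Q_y(u)=Q_\bh(u)+2\xi\epsilon^T(I-S_u)\bh+\xi\|\epsilon\|^2-\xi\epsilon^TS_u\epsilon .$$
At $u=u_j$ with $j$ an integer in $[n^{1/8},\sqrt n]$, the second term is $O(\sqrt{n\log n/j})$ by \eqref{ev2} and Lemma \ref{l8}. The last term is $O(j)$ by Lemma \ref{l4}(c). Using the monotonicity of $Q_y$ between integers, we obtain
\begin{equation}\label{fine}
Q_y(u_j)=\xi\|\epsilon\|^2+\phi(j)+O\big(n/\min(j,J)^2\big)\qquad\text{for real }j\in[n^{1/7},Dn^{1/3}].
\end{equation}
For large $n$ the implied constant does not depend on $D$. We treat four ranges of $u$.

\begin{itemize}
\item\textbf{Range 1: $u\le u_{n^{1/7}}$.} By \eqref{left}, $F(u)\le\pi(u)e^{J\log n}$.

\item\textbf{Range 2: $u_{n^{1/7}}\le u\le u_{J/D}$.} By \eqref{fine} and $-\phi'\asymp n/j^2$, there is a constant $k$, not depending on $D$, such that $Q_y(u_{j-k})-Q_y(u_j)\ge n/j^2$ whenever both points lie in this range. Here $n/j^2\ge D^3j\log n$, while $j(u_j-u_{j-k})\le Ckj\log n$. For large $D$, \eqref{slope} therefore gives $\ell(u_j)\ge\ell(u_{j-k})$. Over a step of at most $k$ in the index, \eqref{slope} shows that $\ell$ falls by at most $CJ\log n$. Hence $\ell(v)\le\ell(u)+CJ\log n$ for all $v\le u$ in this range.

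\item\textbf{Range 3: $u_{J/D}\le u\le u_{Dn^{1/3}}$.} The inverse $j(u)$ of $j\mapsto u_j$ is concave, so $\phi(j(u))$ is convex. By \eqref{fine}, apart from an additive constant, $\ell$ is within $O(J\log n)$ of the concave function
$$-au-be^{-u}-\tfrac12L(u)-\tfrac12\phi(j(u)).$$
Let $u^*$ maximize this function over the range.

\item\textbf{Range 4: $u\ge u_{Dn^{1/3}}$.} Since $|G_\bh'|\le G_\bh$, we have $G_\bh(u)\le2\{Q_\bh(u)-Q_\bh(u+1)\}$. So Lemma \ref{l8} gives $G_\bh(u_j)\le Cn/j^2\le Cj/D^3$ when $Dn^{1/3}\le j\le\sqrt{n\log n}$. For larger $j$ it gives $G_\bh(u_j)\le Q_\bh(u_j)\le C\sqrt{n/\log n}$. By Lemmas \ref{l2} and \ref{l4}(c), $\ell'\le-1$ throughout this range if $D$ is large. Hence $1-F\le\pi$ there.
\end{itemize}

By Ranges 2 and 3, $\pi(v)\le e^{CJ\log n}\pi(u)$ whenever $u_{n^{1/7}}\le v\le u\le u^*$ or $u^*\le u\le v\le u_{Dn^{1/3}}$. These intervals have length at most $n$. Integrating over $v$ and adding the tails from Ranges 1 and 4, we get $F\le e^{CJ\log n}\pi$ to the left of $u^*$, and $1-F\le e^{CJ\log n}\pi$ to its right. Lemma \ref{l5}(d) yields $\log T_n\le CJ\log n=Cn^{1/3}(\log n)^{2/3}$.

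\bigskip
\noindent\textbf{Proof of Theorem \ref{t3}}\\
(i) Take $\eta<\min(\gamma/2,1/4)$ and $j=\lceil n^\eta\rceil$. By Jackson's theorem, $E_j$ decays faster than every power of $j$. So Lemmas \ref{l3}(b) and \ref{l4}(a) give $Q_\bh(u_{2j})\le Cj^2$. Integrating the bound in Lemma \ref{l4}(c), we find
$$\ell(v)-\ell(u)\le Cj^2-(v-u)\qquad\text{for }v\ge u\ge u_{2j}.$$
Thus $1-F\le e^{Cj^2}\pi$ to the right of $u_{2j}$. To its left, $F\le e^{Cj^2\log j}\pi$ by \eqref{left}. Lemma \ref{l5}(d) gives $\log T_n\le Cj^2\log j\le n^\gamma$.

(ii) Let $s=\liminf_j(-\log E_j)/\log j\ge0$. If $s$ were infinite, the Legendre coefficients of $h$ would decay faster than every power. Since $\|P_l^{(k)}\|_\infty\le l^{2k}$, the Legendre series would then converge uniformly together with all its derivatives, contrary to the hypothesis. So $s<\infty$.

For all large $j$ we have $E_j^2\le j^{-2s+0.1}$. Also,
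$$E_{9j}^2-E_{18j}^2\ge j^{-2s-0.1}$$
for infinitely many powers of two $j$. Otherwise, summing over powers of two and using monotonicity would give $E_j^2=O(j^{-2s-0.1})$, which contradicts the definition of $s$. For each such $j$ take $n=\lceil j^{2s+2.2}\rceil$. Then $nE_{j/2}^2\le Cj^{2.3}$ and $n(E_{9j}^2-E_{18j}^2)\ge j^{2.1}$. Lemma \ref{l7} with $D=18$ gives $\log T_n\ge j\ge n^{1/(2s+3)}$ on $\cE_n$, for all large $n$ in this sequence.

\bigskip
\noindent\textbf{Proof of Theorem \ref{t4}}\\
We first prove \eqref{stat}. Let $J=\lceil(n/\log n)^{1/(2s+2)}\rceil$, so that $nJ^{-2s}\asymp J^2\log n$. Let $D$ be a large constant and put $k=\lceil J/D\rceil$. By Lemmas \ref{l3}(b) and \ref{l4}(a), $Q_\bh(u_{2J})\le CJ^2\log n$. Lemma \ref{l4}(c) and the bound $\pi\le n$ then give
$$\pi(v)\le n\exp\{CJ^2\log n-J(v-u_{2J})/2\}\qquad\text{for }v\ge u_{2J}.$$
Hence $1-F(u_{DJ})\le1/n$ if $D$ is large. In the other direction, Lemmas \ref{l3}(b) and \ref{l4}(b) give
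$$Q_y(u_k)-Q_y(u_{2J})\ge\xi\{R_{3k}(y)-R_J(y)\}-2\ge(cD^{2s}-C)J^2\log n,$$
with $c$ and $C$ not depending on $D$. By \eqref{slope}, $\ell(u_{2J})-\ell(u_k)$ has a lower bound of the same form. Combining this with \eqref{left} and $\pi\le n$ shows that $F(u_k)\le1/n$ if $D$ is large. Fix such a $D$.

For $u_k\le u\le u_{DJ}$, Lemmas \ref{l3}(b) and \ref{l4} give
$$\|S_uy-\bh\|^2\le2\xi^{-1}Q_\bh(u_k)+2\epsilon^TS_u\epsilon\le CJ^2\log n .$$
For every other $u$ the left side is at most $Cn$. Since $K\bar\beta=\int S_uy\,\pi(u)du$, Jensen's inequality gives $\|K\bar\beta-\bh\|^2\le CJ^2\log n$, which is \eqref{stat}.

Next we show that the chain is trapped. Let $j=2\lceil n^\gamma\rceil$ and $M=\lfloor\exp(n^\gamma)\rfloor$. We have $nE_{j/2}^2\le Cj^{1/\gamma-2s}$ and $1/\gamma-2s<3$. So Lemma \ref{l6} applies with some $\delta>0$ and provides $\alpha$ and $\alpha'$. Note that $U^{(0)}\le n^\gamma<\alpha$. Except with probability $Me^{-n}\to0$, the three bounds of Lemma \ref{l5}(b) hold at all of the first $M$ iterations.

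Suppose that these bounds hold and that the chain exceeds $\alpha'$ by time $M$. When it first exceeds $\alpha$, it lies in $[\alpha,\alpha+D_0]$. Just before it first exceeds $\alpha'$, it lies in $[\alpha'-D_0,\alpha']$, and this is a strictly later time because $\alpha'-\alpha>2D_0$. By the strong Markov property, Lemma \ref{l5}(a), \eqref{drop} and \eqref{win}, the probability of this is at most
$$M\sup_{v\in[\alpha,\alpha+D_0]}\frac{n\,\pi([\alpha'-D_0,\alpha'])}{\pi(v)}\le Mn\exp(Cj-\delta j\log j).$$
The right side tends to zero because $M\le e^j$.

Thus, with probability tending to one, $U^{(t)}\le u_{3j}$ and $\|\beta^{(t)}\|\le C\sqrt n/d_{3j}$ for all $1\le t\le M$. The average $\hat\beta$ obeys the same norm bound, so $\|(I-H_{9j})K\hat\beta\|\le1$ by Lemma \ref{l3}(a). Since $\gamma<1/(2s+2)$, we have $j^2=o(nj^{-2s})$, and Lemma \ref{l4}(a) gives
$$\|K\hat\beta-\bh\|\ge R_{9j}(\bh)^{1/2}-1\ge c\,n^{1/2-s\gamma}.$$
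By \eqref{stat}, $\|K\bar\beta-\bh\|$ is of smaller order. So \eqref{mc} follows from the triangle inequality.

On the same event $\|K\beta^{(t)}\|^2\le Cn$ for all $1\le t\le M$, and hence the same bound holds for every batch average. Summing \eqref{se} over $i$ gives $\sum_i\widehat{SE}_i^{\,2}\le Cn/m$, which is \eqref{rep}.

\end{document}
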